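# Exact Recruitment with Few Yield Classes: A Dichotomy for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recruitment model of Kehne, Procaccia and Wang, a committee makes one batch of offers, collects the values of the candidates who accept, and pays a loss that depends on their number. If the $n$ candidates have only $k$ distinct acceptance probabilities, an optimal batch can be found by trying $n^{O(k)}$ possibilities. We determine when this search can be avoided, for every fixed convex loss with efficiently computable rational values. If the second differences of the loss are the moments of a measure on $[0,\infty)$, exact optimization is fixed-parameter tractable in $k$. For every other such loss it is W[1]-hard, and the Exponential Time Hypothesis rules out time $f(k)\,|\mathcal I|^{o(k/\log k)}$, where $|\mathcal I|$ is the binary input length. In particular, the linear overshoot loss is tractable with one position and hard with two. With at least two positions, the quadratic is the only symmetric convex loss of polynomial growth on the tractable side.

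## 1 Introduction

An admissions committee seldom claims to know that one applicant will accept with probability 0.37 and another with probability 0.41. More often it sorts applicants into a few groups by their chance of coming. Within a group it prefers the stronger applicants, so all that remains is to decide how far down each group to go. This seems much easier than choosing an arbitrary subset.

Kehne, Procaccia and Wang [10] give a model in which to test this impression. Every candidate has a value and an acceptance probability. The committee maximizes the expected value of those who accept, less an expected penalty for missing a target number of positions. Call the candidates who share a probability a *yield class*. The constant-factor algorithm of [10] rounds the probabilities to create few classes, and then enumerates the number of offers made to each. With $k$ classes, this enumeration examines up to $(n+1)^k$ batches. We ask how far that step can be improved:

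> *Given a pool with $k$ yield classes, can an optimal batch be found in time whose exponent does not grow with $k$?*

For the knapsack problem with few distinct weights, the answer is yes [4]. For recruitment it depends on the loss function.

**Our results.** We consider exact optimization, with numbers written in binary, for a fixed convex loss whose values are rational and efficiently computable. We first show that the problem is fixed-parameter tractable in $k$ if the second differences of the loss form a Stieltjes moment sequence (Section 3.1). This covers quadratic and exponential losses.

Our main result is a lower bound for all the remaining losses (Section 3.2). For each of them the problem is W[1]-hard, and under the Exponential Time Hypothesis (ETH) the exponent of the enumeration is optimal up to a factor $O(\log k)$. The four losses studied in [10] are classified as follows, where $M$ is the target.

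| Loss | $M=1$ | Each fixed $M\ge 2$ |
|---|---|---|
| Two-sided quadratic $L_2$ | tractable | tractable |
| Linear $L_1$ and $L_1^+$ | tractable | hard |
| One-sided quadratic $L_2^+$ | hard | hard |

Finally, when $M$ is part of the input, the lower bound for $L_1^+$ holds even if all acceptance probabilities lie between $0.5$ and $0.51$ (Section 3.3).

**Related work.** The closest work is [10], which replaced the sequential offers of Purohit et al. [13] by a single batch. It proves weak NP-hardness for $L_2$, with an unbounded number of classes, and gives approximation algorithms for $L_2$ and $L_1^+$. Epstein and Ma [3] analyze value-ordered policies for $L_1^+$ and remark that they know of no hardness result for that problem. Fortz et al. [6] prove weak NP-hardness for a penalized stochastic knapsack problem with more general item sizes. De [2] gives an approximation scheme for Bernoulli sizes under a chance constraint. Like his algorithm, our reduction describes a Bernoulli sum through the power sums of its probabilities, following [1].

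Parameterizing by the number of distinct numbers was proposed by Fellows et al. [5]. A lower bound similar in form to ours is that of Heeger and Hermelin [8], who prove that minimizing the weighted number of tardy jobs is W[1]-hard in the number of distinct processing times.

One ingredient of our proof comes from Pardalos and Vavasis [12] and Matsui [11]. They obtain NP-hardness from a single nonconvex quadratic term, by squaring a number whose digits are the variables and cancelling the cross terms with auxiliary variables. Their digits are binary, and each pair of digits has its own auxiliary variable. We need $d$ large digits, with only $O(d\log d)$ auxiliary variables of small range. For this we use multiplication by interpolation [15] and the dyadic partition of the fast multipole method [7].

## 2 Problem Formulation

We follow the model of [10]. Candidate $i\in[n]$ has a value $x_i\in\mathbb Q$ and accepts an offer independently with rational probability $p_i\in(0,1]$. For $S\subseteq[n]$, let $S_Z$ be the random set of members of $S$ who accept. Given a rational $\lambda>0$, the task is to maximize

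$$U(S):=\sum_{i\in S}p_ix_i-\lambda V(S),\qquad V(S):=\mathbb E\,\rho(|S_Z|).$$

The target $M$ is absorbed into the loss $\rho$. The losses $L_1$, $L_1^+$, $L_2$ and $L_2^+$ map $t$ to $|t-M|$, $(t-M)_+$, $(t-M)^2$ and $(t-M)_+^2$, respectively. Write $\Delta\rho(t):=\rho(t+1)-\rho(t)$. Throughout, $\rho:\{0,1,\dots\}\to\mathbb Q$ is convex, meaning $\Delta^2\rho\ge0$, and the table $\rho(0),\dots,\rho(n)$ is computable in time polynomial in $n$.

An instance $\mathcal I$ lists the candidates individually. We write $|\mathcal I|$ for its binary length and $k$ for the number of distinct probabilities. A problem with parameter $k$ is *tractable* if it can be solved in time $f(k)\,|\mathcal I|^{O(1)}$ for a computable $f$. We call it *hard* if both of the following hold:

- It is W[1]-hard, so it is not tractable unless $\mathrm{FPT}=\mathrm W[1]$.
- Under ETH, it cannot be solved in time $f(k)\,|\mathcal I|^{o(k/\log k)}$ for any $f$.

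**Definition 1.** A loss $\rho$ is a *Stieltjes loss* if there is a nonnegative measure $\nu$ on $[0,\infty)$ such that $\Delta^2\rho(t)=\int z^t\,d\nu(z)$ for every integer $t\ge0$. Here $0^0=1$.

## 3 Theoretical Results

Within a class, an optimal batch takes the candidates of highest value. We may therefore regard $U$ as a function of the $k$ numbers of offers. Its reward term is a sum of concave functions of these numbers, so the difficulty lies in the penalty term.

### 3.1 Warm-Up: Stieltjes Losses

The loss $L_2$ is a Stieltjes loss, with $\nu$ concentrated at $1$. When $M=1$, so are $L_1$ and $L_1^+$, with $\nu$ concentrated at $0$. A point mass elsewhere gives an exponential loss.

**Proposition 1.** *For a Stieltjes loss, an optimal batch can be found in time $2^{O(k^2\log k)}\,|\mathcal I|^{O(1)}$.*

We prove this in Appendix A.2. For $z>0$, the expectation of $z^{|S_Z|}$ is the exponential of a linear function of the numbers of offers, and hence is convex in them. Mixtures inherit this property, so the problem becomes convex integer minimization in dimension $k$.

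### 3.2 All Other Convex Losses

The condition in Proposition 1 may look like an artifact of its proof. Our main theorem shows that it is necessary unless $\mathrm{FPT}=\mathrm W[1]$.

**Theorem 1.** *Fix a convex loss $\rho$ as in Section 2 that is not a Stieltjes loss. Then finding an optimal batch is W[1]-hard with parameter $k$. Under ETH, it cannot be done in time $f(k)\,|\mathcal I|^{o(k/\log k)}$ for any function $f$.*

The proof appears in Appendix A.3. We outline it here and then draw some consequences.

#### 3.2.1 One Square Suffices

The reduction passes through a problem that we call ONESQUARE. The input consists of an integer matrix $A$, an integer vector $v$, and tables of convex functions $\varphi_1,\dots,\varphi_m:\{-N,\dots,N\}\to\mathbb Q$. The task is to

$$\text{maximize}\quad \Psi(u):=(v\cdot u)^2-\sum_{j=1}^m\varphi_j(u_j)\quad\text{subject to}\quad Au=0,\quad u\in\{-N,\dots,N\}^m. \tag{1}$$

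Without the square, this would be a convex integer program.

**Proposition 2.** ONESQUARE *is hard with parameter $m$.*

To prove this (Appendix A.3.1), we write the square as $\sum_j y_j^2$ plus convex functions of a few auxiliary variables. The tables cancel the auxiliary terms. What remains leaves enough curvature in each coordinate $y_j$ to impose an arbitrary list of allowed values on it.

We then realize (1) as a recruitment instance. Consider $L_1^+$ with $M=2$, and suppose that one excellent candidate accepts with probability $1/2$ and all others have tiny probabilities. Near a reference batch, the expected penalty curves upward as the sum of the selected probabilities changes. This enforces the equations $Au=0$. With that sum fixed, the penalty curves downward as the sum of their squares changes. This supplies the term $(v\cdot u)^2$. The values within the classes supply the tables. For a general loss, the failure of the moment condition provides the direction of downward curvature.

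#### 3.2.2 Consequences for the Choice of Loss

Kehne et al. [10] ask whether there are rigorous grounds for preferring one penalty function to another. The dichotomy gives a computational criterion.

**Corollary 1.** *Fix $M$ and a convex loss $\rho$ as in Section 2.*

*(a) If $M\ge2$, and $\rho$ vanishes on $\{0,\dots,M\}$ but not everywhere, then the problem is hard.*

*(b) Suppose that $M\ge2$, that $\rho$ grows at most polynomially, and that $\rho(M-t)=\rho(M+t)$ for $0\le t\le M$. Then the problem is tractable if $\rho(t)=a(t-M)^2+b$ for some $a\ge 0$ and $b$, and is hard otherwise.*

*(c) The losses $L_1$, $L_1^+$, $L_2$ and $L_2^+$ are classified as in the table of Section 1.*

The verification is in Appendix A.4.

### 3.3 Probabilities Bounded Away from Zero

The instances behind Theorem 1 contain very small probabilities, and the guarantees of [10] for $L_1^+$ also deteriorate on such instances. Once the target may grow, small probabilities are unnecessary.

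**Theorem 2.** *For $\rho=L_1^+$ with $M$ part of the input, finding an optimal batch is hard with parameter $k$, even if $0.5\le p_i\le0.51$ and $0.5\lambda\le x_i\le0.75\lambda$ for all $i$.*

We prove this in Appendix A.5. On these instances, the constant-factor algorithm of [10] runs in polynomial time.

## 4 Discussion

With two or more positions, grouping candidates by yield does not make exact optimization tractable for any nonzero convex overshoot loss, unless $\mathrm{FPT}=\mathrm W[1]$. Under ETH, the enumeration in [10] is close to the best general method for a pool with given classes. The quadratic loss, which is the one proved NP-hard in [10], does benefit from grouping.

These lower bounds concern exact solutions. The hard instances use numbers with polynomially many bits, and the relevant differences in utility are exponentially small. They do not exclude fast approximation algorithms. Nor do they exclude faster exact algorithms for special probabilities, such as the powers of two produced by the rounding in [10].

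A factor $\log k$ remains between the exponents of the upper and lower bounds. It enters only through Lemma 2 below, and a version of that lemma with $O(d)$ terms would remove it.

## References

[1] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162, 2015.

[2] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. *SODA*, 2018. arXiv:1712.00918.

[3] B. Epstein and W. Ma. Selection and ordering policies for hiring pipelines via linear programming. arXiv:2210.04059.

[4] M. Etscheid, S. Kratsch, M. Mnich, and H. Röglin. Polynomial kernels for weighted problems. *Journal of Computer and System Sciences*, 84, 2017.

[5] M. R. Fellows, S. Gaspers, and F. A. Rosamond. Parameterizing by the number of numbers. *Theory of Computing Systems*, 50, 2012.

[6] B. Fortz, M. Labbé, F. Louveaux, and M. Poss. Stochastic binary problems with simple penalties for capacity constraints violations. *Mathematical Programming*, 138, 2013.

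[7] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

[8] K. Heeger and D. Hermelin. Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740.

[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[10] G. Kehne, A. D. Procaccia, and J. Wang. Recruitment strategies that take a chance. *NeurIPS*, 2022.

[11] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9, 1996.

[12] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 1991.

[13] M. Purohit, S. Gollapudi, and M. Raghavan. Hiring under uncertainty. *ICML*, 2019.

[14] K. Schmüdgen. *The Moment Problem*. Springer, 2017.

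[15] A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady*, 1963.

[16] S. I. Veselov, D. V. Gribanov, N. Yu. Zolotykh, and A. Yu. Chirkov. A polynomial algorithm for minimizing discrete convic functions in fixed dimension. *Discrete Applied Mathematics*, 283, 2020.

## A Proofs

### A.1 Preliminaries

We use three published results.

**Fact 1** (Stieltjes; see [14, Chapter 3]). *Given a sequence $h$, let $L$ be the linear functional on real polynomials with $L(z^t)=h(t)$. Then $h$ is the moment sequence of a nonnegative measure on $[0,\infty)$ if and only if $L(P^2)\ge0$ and $L(zP^2)\ge0$ for every real polynomial $P$.*

**Fact 2** (a special case of [16]). *Let $F:\mathbb R^k\to\mathbb R$ be convex, and suppose an oracle compares its values at integer points. Then $F$ can be minimized over the integer points of a ball of radius $r\ge2$ with $2^{O(k^2\log k)}\,\mathrm{poly}(\log r)$ oracle calls and bit operations.*

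**Fact 3** ([9], with the standard reduction of occurrences). *Under ETH there is $\delta>0$ such that 3-SAT on $n_0$ variables, each occurring in at most three clauses, cannot be solved in time $O(2^{\delta n_0})$. Clauses here have at most three literals.*

**An infinitesimal parameter.** Our reductions take $\lambda=1$ and specify each $p_i$ and each product $p_ix_i$ as a rational polynomial in a variable $\eta$. We order polynomials and power series by declaring one positive if its lowest nonzero coefficient is positive. The notation $O(\eta^e)$ means a formal multiple of $\eta^e$.

We can replace $\eta$ by a rational number of polynomial length without changing any comparison between batches. Indeed, $V(S)$ is a sum of at most $2^n$ terms, each a loss value times at most $n$ factors $p_i$ or $1-p_i$. Hence we can compute positive integers $E$ and $C$ of polynomial length such that, for all $S$ and $S'$, the polynomial $E\cdot(U(S)-U(S'))$ has integer coefficients of total absolute value at most $C$. For $0<\eta<1/C$, its sign is that of its lowest nonzero coefficient. The same argument preserves range conditions such as $0<p_i\le1$. After substituting, we obtain $x_i$ by division.

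### A.2 Proof of Proposition 1

Let class $j$ have probability $\pi_j$ and size $n_j$. Let $\mathcal B:=\prod_j[0,n_j]$. For an integer point $y\in\mathcal B$, let $X_y$ be the number of acceptances when the best $y_j$ candidates in each class $j$ receive offers. Let $F(y)$ be minus the utility of this batch.

Say that a function on the integer points of $\mathcal B$ *satisfies Jensen's inequality* if it does so for every representation of one such point as a convex combination of others. We claim that $F$ has this property. Minus the reward has it, because the reward of each class has nonincreasing increments.

For the penalty, put $\phi_z(t):=\sum_{i=0}^{t-2}(t-1-i)z^i$. Since $\phi_z(0)=\phi_z(1)=0$ and $\Delta^2\phi_z(t)=z^t$,

$$\rho(t)=\rho(0)+t\,\Delta\rho(0)+\int\phi_z(t)\,d\nu(z).$$

For $z>0$ with $z\ne1$, we have $\phi_z(t)=(z^t-1-t(z-1))/(z-1)^2$, and so

$$\mathbb E\,\phi_z(X_y)=\frac{\prod_j(1-\pi_j+\pi_jz)^{y_j}-1-(z-1)\sum_j\pi_jy_j}{(z-1)^2}.$$

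The right side is convex in $y\in\mathbb R^k$. For integer $y\in\mathcal B$, the left side is a polynomial in $z$, so Jensen's inequality extends to $z\in\{0,1\}$ by continuity. Integrating proves the claim.

It follows that the lower convex envelope $\bar F$ of $F$ on $\mathcal B$ agrees with $F$ at integer points. It is polyhedral, and therefore Lipschitz. For $y\in\mathbb R^k$, let $\hat y$ be the coordinatewise nearest point of $\mathcal B$. For all sufficiently large $C$,

$$\widetilde F(y):=\min_{y'\in\mathcal B}\big(\bar F(y')+C\|y-y'\|_1\big)=\bar F(\hat y)+C\|y-\hat y\|_1,$$

and $\widetilde F$ is convex on $\mathbb R^k$. Take $C$ also larger than $\max F-\min F$. Then $\widetilde F$ orders integer points first by $\|y-\hat y\|_1$ and then by $F(\hat y)$.

This comparison does not require knowing $C$. It takes polynomial time, because the distribution of $X_{\hat y}$ can be computed by repeated convolution. Applying Fact 2 to the ball of radius $n+1$ about the origin completes the proof. $\square$

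### A.3 Proof of Theorem 1

For a family $(\varepsilon_i)$, let $e_r(\varepsilon_S)$ denote the $r$th elementary symmetric polynomial of $(\varepsilon_i)_{i\in S}$. The next lemma, proved in Appendix A.3.4, connects ONESQUARE to recruitment.

**Lemma 1** (Embedding Lemma). *Fix $D\ge1$ and a rational polynomial $Q(w)=\sum_{r=0}^{D-1}q_rw^r$. Suppose we are given an instance of (1) and, with $T:=2mN(D+2)$, rationals $c_2,\dots,c_{2T}$ such that*

$$c_2>0\qquad\text{and}\qquad\sum_{r,r'}q_rq_{r'}c_{r+r'+2}<0. \tag{2}$$

*Then in polynomial time we can compute $\varepsilon_i,\theta_i\in\eta\,\mathbb Q[\eta]$ for $i\in[2T]$ with the following properties.*

*(a) There are at most $(D+2)(m+1)$ distinct $\varepsilon_i$, and each has a positive coefficient of $\eta$.*

*(b) Every maximizer $S\subseteq[2T]$ of*

$$W(S):=\sum_{i\in S}\theta_i-\sum_{r=2}^{2T}c_r\,e_r(\varepsilon_S)$$

*has size $T$, and an optimal solution of (1) can be read from it in polynomial time.*

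**Choosing the background candidates.** Let $h:=\Delta^2\rho$, and define $L$ as in Fact 1. Since $\rho$ is not a Stieltjes loss, $L(z^sP^2)<0$ for some $s\in\{0,1\}$ and some polynomial $P$. By continuity we may take $P$ rational. In particular, $h(s+t_0)\neq 0$ for some $t_0\ge0$, and this value is positive by convexity. Put

$$G_0(z):=z^s(1-p_0+p_0z)^{t_0}.$$

For a small enough rational $p_0\in(0,1)$, we have $L(G_0P^2)<0$. Since $h\ge0$, we also have $L(G_0)\ge p_0^{t_0}h(s+t_0)>0$. All these choices depend only on $\rho$.

Create $s$ background candidates of probability $1$ and $t_0$ of probability $p_0$. Their number $X$ of acceptances has generating function $G_0$. Set $c_r:=\mathbb E\,\Delta^r\rho(X)$ for $r\ge 0$, and $Q(w):=P(1+w)$. Then $c_{r+2}=L\big(G_0(z)(z-1)^r\big)$, so the two inequalities above give (2).

**The reduction.** Given an instance of (1), apply Lemma 1 with $D=\deg Q+1$. Add $2T$ candidates with

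$$p_i=\varepsilon_i,\qquad p_ix_i=c_1\varepsilon_i+\theta_i.$$

Give each background candidate the value $1+\max_{0\le t<n}|\Delta\rho(t)|$. Adding such a candidate always strictly increases $U$, so every optimal batch contains all of them.

If $S\subseteq[2T]$ is selected in addition, Newton's formula gives

$$\mathbb E\,\rho(X+|S_Z|)=\sum_{r\ge0}\mathbb E\,\Delta^r\rho(X)\cdot\mathbb E\binom{|S_Z|}{r}=\sum_{r\ge0}c_r\,e_r(\varepsilon_S).$$

Thus the utility is $W(S)$ plus a constant. Fixing $\eta$ as in Appendix A.1, we obtain a polynomial-time reduction from ONESQUARE with $k\le(D+2)(m+1)+2=O(m)$. The theorem follows from Proposition 2. $\square$

#### A.3.1 Proof of Proposition 2

We need two lemmas. In what follows, $g$ denotes a computable function that may change from one use to the next.

**Lemma 2** (Squaring Lemma). *Let $d\ge2$ be a power of two, and let $N\ge1$. In time $g(d)N^{O(1)}$ we can compute a vector $v\in\mathbb Z^d$, an integer $N'$ with $N\le N'\le g(d)N^2$, and $O(d\log d)$ integer linear forms $\ell_t$ with convex tables $\psi_t:\{-N',\dots,N'\}\to\mathbb Q_{\ge0}$, such that every $y\in\{-N,\dots,N\}^d$ satisfies $|\ell_t(y)|\le N'$ for all $t$ and*

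$$(v\cdot y)^2=\sum_{j=1}^dy_j^2+\sum_t\psi_t(\ell_t(y)). \tag{3}$$

A *list system* consists of an integer matrix $A$ and lists $Y_1,\dots,Y_d\subseteq\{0,\dots,N\}$, with $N$ in unary. It is solvable if $Ay=0$ for some $y\in\prod_jY_j$.

**Lemma 3** (List Systems). *Deciding solvability of a list system $\mathcal J$ is W[1]-hard with parameter $d$. Under ETH, it cannot be done in time $f(d)\,|\mathcal J|^{o(d)}$ for any $f$.*

Given a list system, pad $d$ to a power of two using variables with list $\{0\}$, and apply Lemma 2. Form an instance of (1) with range $N'$, variables $y_j$ and $u_t$, and equations $Ay=0$ and $u_t=\ell_t(y)$. The squared form is $v\cdot y$. The table of $u_t$ is $\psi_t$, and the table of $y_j$ is

$$y_j^2+\mathbb 1\{y_j\notin Y_j\}+C\,(|y_j|-N)_+,\qquad C:=1+(N'\|v\|_1)^2.$$

This table is convex, since its three terms have second differences equal to $2$, at least $-2$, and at least $0$.

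Consider a feasible point. If some $|y_j|>N$, then $\Psi<0$ by the choice of $C$. Otherwise (3) gives $\Psi=-|\{j:y_j\notin Y_j\}|$. Moreover, every solution of the list system extends to a feasible point. Hence the optimum is zero exactly when the list system is solvable.

The reduction takes time $g(d)|\mathcal J|^{O(1)}$ and has $m=O(d\log d)$. An exponent $o(m/\log m)$ for ONESQUARE would therefore give an exponent $o(d)$ for list systems. Both parts of hardness follow from Lemma 3. $\square$

#### A.3.2 Proof of Lemma 2

Call a nonnegative convex function of an integer linear form a *ridge term*.

**Constants.** For $s\in\{1,2,4,\dots,d\}$ and $0\le t\le2s-2$, define the evaluation form $E_t(\xi):=\sum_{i=0}^{s-1}t^i\xi_i$ on $\mathbb Z^s$. Choose an integer $\Gamma$, depending only on $d$, such that $\Gamma\ge\sum_t\|E_t\|_2^2$ for every $s$. By Cauchy–Schwarz, the form

$$\Gamma\|\xi\|_2^2-\sum_tE_t(\xi)^2 \tag{4}$$

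is positive semidefinite. Completing squares writes it as a nonnegative rational combination of at most $s$ squares of integer forms, whose coefficients are bounded by $g(d)$.

Put $K:=\Gamma N$, $B:=4dK\Gamma$ and $v_j:=B^j$ for $j\in[d]$. Since $E_t$ has integer coefficients, $\|E_t\|_1\le\Gamma$. Thus $|E_t(\xi)|\le K$ whenever $\|\xi\|_\infty\le N$.

**One product.** The function $\psi(u):=\max_{a\in\mathbb Z}(au-Ka^2)$ is convex and nonnegative. For integers $\alpha,\beta$ with $|\beta|\le K$,

$$\psi(2K\alpha+\beta)=K\alpha^2+\alpha\beta. \tag{5}$$

Indeed, the term indexed by $a$ equals $K\alpha^2+\alpha\beta+(a-\alpha)\beta-K(a-\alpha)^2$, which is largest at $a=\alpha$. So a product becomes a ridge term after adding a multiple of the square of just one factor. We will take that factor from the more significant digits.

**Partitioning the cross terms.** We partition $\{(i,j):1\le i<j\le d\}$ into rectangles $I\times J$, where $I$ and $J$ are intervals of equal length satisfying

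$$\max I+\max J\le2\min J-1. \tag{6}$$

Each pair $(i,i+1)$ forms its own rectangle, and (6) holds for it.

For the other pairs, consider the dyadic blocks $\{as+1,\dots,(a+1)s\}$. Take the largest $s$ for which the indices $a$ and $b$ of the blocks containing $i$ and $j$ satisfy $b-a\ge2$. Assign $(i,j)$ to the product of these two blocks. Every pair in that product is assigned the same rectangle, so this is a partition. Condition (6) holds because $(a+b+2)s\le2bs$.

Maximality of $s$ gives $b-a\le3$, so there are at most $2d/s$ such rectangles of side $s$. The sides of all rectangles therefore sum to $O(d\log d)$.

**One rectangle.** Fix $I\times J$ of side $s$. Regard $y_I$ and $y_J$ as the coefficient vectors of two polynomials. Interpolating their product at $0,\dots,2s-2$ and evaluating at $B$ gives

$$\sum_{i\in I,\,j\in J}v_iv_jy_iy_j=\sum_t\kappa_tE_t(y_I)E_t(y_J),\qquad \kappa_t:=B^{\min I+\min J}\prod_{t'\ne t}\frac{B-t'}{t-t'}.$$

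Each of the $2s-2$ fractions has absolute value at most $B$. By (6),

$$|\kappa_t|\le B^{\max I+\max J}\le B^{2\min J-1}=:\kappa.$$

Using (5), we obtain

$$\begin{aligned}
2\sum_{i\in I,\,j\in J}v_iv_jy_iy_j+2K\kappa\Gamma\|y_J\|_2^2
={}&\sum_t2|\kappa_t|\,\psi\big(2KE_t(y_J)+\operatorname{sgn}(\kappa_t)E_t(y_I)\big)\\
&+\sum_t2K(\kappa-|\kappa_t|)\,E_t(y_J)^2\\
&+2K\kappa\Big(\Gamma\|y_J\|_2^2-\sum_tE_t(y_J)^2\Big).
\end{aligned}\tag{7}$$

By the decomposition of (4), the right side is a sum of at most $5s$ ridge terms. Their linear forms are bounded by $g(d)N^2$ on the box.

**Summing.** Add (7) over all rectangles. On the left, the cross terms are exactly those of $(v\cdot y)^2$. An index $j$ belongs to the second interval of at most $d$ rectangles, so the coefficient of $y_j^2$ on the left is at most $2dK\Gamma B^{2j-1}=B^{2j}/2$.

In $(v\cdot y)^2$ this coefficient is $B^{2j}$. The difference is at least $1$, so it accounts for $y_j^2$ and one further ridge term. This proves (3) with $O(d\log d)$ terms. Every table has at most $g(d)N^2$ entries, each computable in time $g(d)N^{O(1)}$. $\square$

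#### A.3.3 Proof of Lemma 3

For W[1]-hardness, we encode the search for a clique of size $r$ in a graph on $[n_0]$. Use variables $y_1,\dots,y_r$ with list $[n_0]$. For $i<j$, add a variable $y_{ij}=(n_0+1)y_i+y_j$, whose list consists of the numbers $(n_0+1)a+b$ with $a$ and $b$ adjacent. The system is solvable exactly when such a clique exists.

For the ETH bound, take a formula as in Fact 3 and fix a constant $b$. Split the variables into $b$ blocks and the clauses into $b$ groups, as evenly as possible. Let $V_{ij}$ be the set of variables of block $j$ that occur in group $i$. Then

$$\sum_i|V_{ij}|\le3\lceil n_0/b\rceil,\qquad\sum_j|V_{ij}|\le3\lceil3n_0/b\rceil. \tag{8}$$

Assign the first $b^2$ primes to the pairs $(i,j)$. Let $m_{ij}$ be the least power of the assigned prime that is at least $2^{|V_{ij}|}$.

Encode an assignment to block $j$ by the integer $y_j\in[0,\prod_im_{ij})$ whose residue modulo each $m_{ij}$ spells, in binary, its restriction to $V_{ij}$. This integer exists by the Chinese remainder theorem. The list of $y_j$ consists of all these codes. For each group $i$, add the variable

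$$y'_i=\sum_jy_j\prod_{j'\ne j}m_{ij'}.$$

Modulo $m_{ij}$, this is $y_j$ times a known unit. Thus $y_i'$ determines the assignment to every variable occurring in group $i$.

All these integers are at most $N:=b\cdot\max_j\prod_im_{ij}\cdot\max_i\prod_jm_{ij}$. By (8), $N\le g(b)\,2^{12n_0/b}$. Let the list of $y_i'$ consist of the integers in $[0,N]$ that decode to an assignment satisfying group $i$.

The resulting system has $d=2b$ variables and is solvable exactly when the formula is satisfiable. It is built in time $g(b)\,2^{O(n_0/b)}$. An algorithm with exponent $o(d)$ would therefore contradict Fact 3 for a sufficiently large constant $b$. $\square$

#### A.3.4 Proof of Lemma 1

**Constants.** Treating the rows of $A$ as digits in a large base, compute an integer vector $b$ such that $Au=0$ is equivalent to $b\cdot u=0$ on the box $\{-N,\dots,N\}^m$. Put

$$J(u):=\sum_{j=1}^m(2N+1)^ju_j,\qquad\Omega:=(2N+1)^{m+1},\qquad H:=2^{D+1}(\Omega+1).$$

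The form $J$ is injective on the box, and any two of its values there differ by at most $\Omega$. Also, $H>2mN$.

Define integers $\omega_a$ by $\prod_{r=0}^D(X-H^r)=\sum_{a=0}^{D+1}\omega_aX^a$. Substituting $X=H^r$ gives

$$\sum_{a=0}^{D+1}\omega_aH^{ar}=0\qquad(0\le r\le D). \tag{9}$$

Let $\sigma_a:=\sum_{r=a}^Dr$. Expanding the product shows that $H^{\sigma_a}\le|\omega_a|\le2^{D+1}H^{\sigma_a}$. Set $\omega_*:=H\omega_1$. In the sequence $|\omega_*|,|\omega_1|,\dots,|\omega_{D+1}|$, each term is at least $\Omega+1$ times the next. Consequently, for integers $t_*,t_1,\dots,t_{D+1}$ with $|t_1|,\dots,|t_{D+1}|\le\Omega$,

$$\omega_*t_*+\sum_{a=1}^{D+1}\omega_at_a=0\quad\Longrightarrow\quad t_*=t_1=\dots=t_{D+1}=0, \tag{10}$$

because the first nonzero term would outweigh all the later ones.

Finally, set $q_D:=0$ and $\beta_{D+1}:=0$, and solve the Vandermonde system

$$\sum_{a=0}^D\beta_a(-H^a)^r=q_r\,\eta^{D-r}\qquad(0\le r\le D). \tag{11}$$

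Every right side is a multiple of $\eta$, so $\beta_a\in\eta\,\mathbb Q[\eta]$.

**The classes.** There is a class $(a,j)$ for each $0\le a\le D+1$ and $0\le j\le m$. It has $2N$ members if $j\ge1$, and $2mN$ members if $j=0$. This gives $2T$ members in total. All members of class $(a,j)$ have

$$\varepsilon_{a,j}:=\eta H^a+\eta^{D+1}\alpha_{a,j},$$

where $\alpha_{a,0}:=0$ and, for $j\ge1$,

$$\alpha_{a,j}:=\omega_a(2N+1)^j+\mathbb 1\{a=0\}\,\omega_*b_j+\beta_av_j.$$

Property (a) is immediate.

For a set $S$, let $u_{a,j}$ be the number of its members in class $(a,j)$ minus half the size of that class. Call these numbers the *profile* of $S$. Write

$$u^{(a)}:=(u_{a,1},\dots,u_{a,m}),\qquad s_a:=\sum_{j=0}^mu_{a,j}.$$

A profile is *consistent* if all $s_a$ vanish and all $u^{(a)}$ equal one vector $u$ with $Au=0$. A set with a consistent profile has size $T$. Every feasible point of (1), including $u=0$, arises from a consistent profile by taking $u_{a,0}=-\sum_ju_j$.

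**Removing the linear part.** We work with power series in $\eta$ whose coefficients are polynomials in $w$. Let $\mathcal L$ act linearly on each coefficient, sending $w^r$ to $c_r$ for $2\le r\le2T$ and all other monomials to $0$. Then

$$\sum_{r=2}^{2T}c_r\,e_r(\varepsilon_S)=\mathcal L\Big(\prod_{i\in S}(1+\varepsilon_iw)\Big).$$

Let $G=1+O(\eta)$ be this product for the zero profile. For a general profile the product is $Ge^{\Lambda}$, where

$$\Lambda:=\sum_{a,j}u_{a,j}\log(1+\varepsilon_{a,j}w).$$

Hence

$$\sum_{r=2}^{2T}c_r\,e_r(\varepsilon_S)=\mathcal L(G)+\sum_{a,j}u_{a,j}\,\mathcal L\big(G\log(1+\varepsilon_{a,j}w)\big)+\mathcal R,\qquad \mathcal R:=\mathcal L\big(G(e^\Lambda-1-\Lambda)\big).$$

Let $\pi_{a,j}$ be $\mathcal L(G\log(1+\varepsilon_{a,j}w))$ truncated modulo $\eta^{4D+3}$. It has no constant term, and it is computable in polynomial time. Put $\gamma:=-\tfrac12\mathcal L(w^2Q^2)$, which is positive by (2).

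To the $i$th member of class $(0,j)$ with $j\ge1$, assign

$$\theta:=\pi_{0,j}-\gamma\eta^{4D+2}\big(\varphi_j(i-N)-\varphi_j(i-N-1)\big).$$

To every member of any other class $(a,j)$, assign $\theta:=\pi_{a,j}$.

By convexity of $\varphi_j$, these numbers are nonincreasing within each class. A best set with a given profile therefore takes an initial segment of each class. Telescoping shows that its objective value is

$$W=W_0-\mathcal R-\gamma\eta^{4D+2}\sum_{j=1}^m\varphi_j(u_{0,j})+O(\eta^{4D+3}), \tag{12}$$

where $W_0$ does not depend on the profile. To evaluate $\mathcal R$, observe that for an integer $f\ge1$ and a polynomial $P$,

$$\Lambda=\eta^fP(w)+O(\eta^{f+1})\quad\Longrightarrow\quad\mathcal R=\tfrac12\eta^{2f}\mathcal L(P^2)+O(\eta^{2f+1}). \tag{13}$$

**Case 1: some $s_a$ is nonzero.** Here $\Lambda=\eta w\sum_as_aH^a+O(\eta^2)$. The sum is nonzero, because $|s_a|\le2mN<H$. By (13) and $c_2>0$, the leading term of $\mathcal R$ is positive and has order $\eta^2$.

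**Case 2: all $s_a$ vanish, but the profile is inconsistent.** Since $s_a=0$, we may subtract $\log(1+\eta H^aw)$ from every logarithm in $\Lambda$ with first index $a$. This gives

$$\Lambda=\eta^{D+1}w\sum_{a=0}^{D+1}\frac{\omega_aJ(u^{(a)})+\mathbb 1\{a=0\}\,\omega_*\,b\cdot u^{(0)}+\beta_a\,v\cdot u^{(a)}}{1+\eta H^aw}+O(\eta^{2D+2}). \tag{14}$$

We have $\beta_a=O(\eta)$, and $\sum_a\omega_a=0$ by (9). So the coefficient of $\eta^{D+1}$ in (14) is $w$ times

$$\omega_*\,b\cdot u^{(0)}+\sum_{a=1}^{D+1}\omega_a\big(J(u^{(a)})-J(u^{(0)})\big).$$

This number is nonzero by (10) and the injectivity of $J$. By (13), the leading term of $\mathcal R$ is positive and has order $\eta^{2D+2}$.

**Case 3: the profile is consistent, with common vector $u$.** Equation (14) still holds, and now $b\cdot u=0$. Expanding the denominators, the sum in (14) becomes

$$\sum_{r\ge0}(\eta w)^r\sum_{a=0}^{D+1}(-H^a)^r\big(\omega_aJ(u)+\beta_a\,v\cdot u\big)=\eta^D(v\cdot u)\,Q(w)+O(\eta^{D+1}),$$

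by (9) and (11). Thus $\Lambda=\eta^{2D+1}(v\cdot u)\,wQ(w)+O(\eta^{2D+2})$. By (13), $\mathcal R=-\gamma\eta^{4D+2}(v\cdot u)^2+O(\eta^{4D+3})$, and (12) becomes

$$W=W_0+\gamma\eta^{4D+2}\,\Psi(u)+O(\eta^{4D+3}).$$

In Cases 1 and 2, the leading term of $W-W_0$ is negative and has degree less than $4D+2$. Every maximizer therefore has a consistent profile. Since $\gamma>0$, its common vector $u$ maximizes $\Psi$. This proves (b). $\square$

### A.4 Proof of Corollary 1

By Proposition 1 and Theorem 1, it suffices to decide whether $h:=\Delta^2\rho$ has a representing measure $\nu$. If it has one and $h(0)=0$, then $\nu=0$ and $\rho$ is affine. This proves (a). It also shows that $L_1$, $L_1^+$ and $L_2^+$ are hard for $M\ge2$.

For (b), suppose that $\nu$ exists. Polynomial growth forces it to be supported on $[0,1]$. Symmetry gives $h(0)=h(2M-2)$, that is, $\int(1-z^{2M-2})\,d\nu=0$. Hence $\nu$ is concentrated at $1$ and $h$ is constant. So $\rho$ is a polynomial of degree at most two, and symmetry gives the stated form. Conversely, that form is represented by a mass $2a$ at $1$.

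For (c), the tractable entries were identified in Section 3.1. The only remaining entry is $L_2^+$ with $M=1$. There $h(0)=1$ and $h(1)=h(2)=2$. This violates the inequality $h(1)^2\le h(0)h(2)$, which every moment sequence satisfies by Cauchy–Schwarz. $\square$

### A.5 Proof of Theorem 2

Given an instance of (1), take $Q(w)=w$, $D=2$, $T=8mN$ and $M=T/2$. Let $X_t$ be binomial with parameters $t$ and $1/2$. Define $c_r:=\mathbb E\,\Delta^r\rho(X_{T-r})$ for $0\le r\le T$, and $c_r:=0$ for $r>T$. Since $\Delta^2\rho(t)=\mathbb 1\{t=M-1\}$,

$$c_2=\mathbb P(X_{T-2}=M-1)>0,$$

$$c_4=\mathbb P(X_{T-4}=M-3)-2\,\mathbb P(X_{T-4}=M-2)+\mathbb P(X_{T-4}=M-1)<0.$$

The last inequality holds because $M-2$ is the unique mode of $X_{T-4}$. So (2) holds and Lemma 1 applies.

Let $F(t):=\mathbb E\,\rho(X_t)$. Its increments $F(t+1)-F(t)=\tfrac12\mathbb P(X_t\ge M)$ are nondecreasing. The increment at $t=T-1$ equals $1/4$, and the increment at $t=T$ lies strictly between $1/4$ and $1/2$. Let $\tau\in(1/4,3/8)$ be the average of these two. Then $\tau t-F(t)$ has its unique maximum at $t=T$.

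Create $2T$ candidates with

$$p_i=\tfrac12+\varepsilon_i,\qquad p_ix_i=\tau+c_1\varepsilon_i+\theta_i.$$

The constant term of $U(S)$ in $\eta$ is $\tau|S|-F(|S|)$, so every optimal batch has size $T$.

For $|S|=T$, the penalty is multilinear in the selected probabilities. Its mixed derivative in any $r$ distinct coordinates, at the point $(1/2,\dots,1/2)$, equals $c_r$. Therefore $V(S)=\sum_{r=0}^Tc_re_r(\varepsilon_S)$, and

$$U(S)=\tau T-c_0+W(S).$$

All maximizers of $W$ also have size $T$, so $U$ and $W$ have the same maximizers.

As $\eta\to0^+$, each $p_i$ tends to $1/2$ from above, and each $x_i$ tends to $2\tau\in(1/2,3/4)$. Choosing $\eta$ as in Appendix A.1 therefore gives the required ranges, with $\lambda=1$. The reduction takes polynomial time and has $k\le4(m+1)$, so the theorem follows from Proposition 2. $\square$
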